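# A Short Convergence Proof for the Two-Step Spectral Gradient Projection Method for Nonlinear Monotone Equations

Claude

*Autonomous unpublished manuscript*

**Abstract:** In this paper, we give a short proof of the convergence theorem of Awwal, Wang, Kumam and Mohammad for their two-step spectral gradient projection method. The mapping is assumed to be monotone and Lipschitz continuous on $\mathbb{R}^n$ and to have a zero in a closed convex feasible set. We show that the distance from an iterate to its separating hyperplane is at least an explicit increasing function of the current residual norm. The estimate involves a single iteration. It replaces the separate termination argument for the line search, the boundedness lemma for the auxiliary sequences and the argument by contradiction. It follows that every infinite sequence generated by the method converges to a solution, for all admissible parameters. Finally, under the same assumptions, we bound the number of iterations with residual norm at least $\varepsilon$ by $O(\varepsilon^{-2-2/c})$, where $c\ge1$ is the line search parameter.

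**Keywords:** nonlinear monotone equations; spectral gradient method; projection method; line search; global convergence

**MSC:** 65K05; 65H10; 90C30; 90C56

## 1. Introduction

Monotone equations occur in proximal methods [1], in variational inequalities [2] and in $\ell_1$-regularized signal recovery [3]. Such systems are often large, so methods that use only values of the mapping have received much attention.

Let $F:\mathbb{R}^n\to\mathbb{R}^n$ be monotone and let $\Lambda\subseteq\mathbb{R}^n$ be nonempty, closed and convex. The problem is to find $x^*$ with

$$F(x^*)=0,\qquad x^*\in\Lambda. \tag{1}$$

Solodov and Svaiter [4] used a line search to construct a hyperplane that separates the current iterate from the zeros of $F$, and then projected onto that hyperplane. Zhang and Zhou [5] combined this technique with the spectral parameter of Barzilai and Borwein [6], and Yu et al. [7] treated convex constraints. Awwal et al. [8] then proposed the two-step spectral gradient projection method (TSSP). Its line search contains the factor $\|F(z)\|^{1/c}$, where $z$ is the trial point and $c\ge1$. Their main result [8, Theorem 1] states that the iterates converge to a solution of (1) when $F$ is monotone and Lipschitz continuous and a solution exists.

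General convergence frameworks for methods of this kind were given by Gonçalves and Menezes [9] and by Ou and Li [10]. The shortest proofs known to us for closely related methods are those of Jin et al. [11] and Hamiss et al. [12]. Like the proof in Reference [8], they first show that the line search steps tend to zero in length. They then examine the last rejected trial point to deduce that the residuals cannot stay away from zero. For the line search of TSSP, this route also requires a bound on $F$ at the trial points of the whole run.

On the other hand, projection and contraction methods for variational inequalities are analyzed through the decrease achieved in one iteration, measured by a residual [13,14]. Recently, Kimiaei et al. [15] obtained an $O(\varepsilon^{-2})$ iteration bound for unconstrained Lipschitz monotone equations, with a line search that has no factor depending on $\|F(z)\|$.

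Motivated by the one-iteration viewpoint, we prove that, under the hypotheses above, each completed iteration of TSSP satisfies

$$\|x_{k+1}-p\|^2\le\|x_k-p\|^2-\varphi\big(a\|F(x_k)\|\big)^2\quad\text{for every solution } p \text{ of (1)}. \tag{2}$$

The constant $a$ and the positive increasing function $\varphi$ depend only on the Lipschitz constant and the parameters of the method. Thus $\varphi$ serves as a forcing function in the sense of Ortega and Rheinboldt [16], and summing (2) gives $F(x_k)\to0$ directly. The key observation is that the current residual bounds $F$ at all trial points of the current iteration, and that the resulting lower bound on the progress increases with the residual when $c\ge1$.

Throughout, $\langle\cdot,\cdot\rangle$ is the Euclidean inner product, $\|\cdot\|$ is its norm and $P_\Lambda$ is the projection onto $\Lambda$. Section 2 contains the method and the complete proof. Section 3 compares the proof with earlier ones, Section 4 derives the iteration bound and Section 5 concludes.

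## 2. The Two-Step Method and Its Convergence Proof

We first fix the terminology and the hypotheses.

**Definition 1.** *A mapping $F:\mathbb{R}^n\to\mathbb{R}^n$ is called*

(i) *monotone if $\langle F(x)-F(y),x-y\rangle\ge0$ for all $x,y$;*

(ii) *$L$-Lipschitz continuous, where $L>0$, if $\|F(x)-F(y)\|\le L\|x-y\|$ for all $x,y$.*

**Assumption 1.** *The set $\Lambda$ is closed and convex, and*

(i) *problem (1) has a solution;*

(ii) *$F$ is monotone and $L$-Lipschitz continuous on $\mathbb{R}^n$.*

Reference [8] also assumes that the stepsizes $\alpha_k$ below tend to zero, which we do not need. The only property of $P_\Lambda$ that we use, besides $P_\Lambda(x)\in\Lambda$, is the standard inequality

$$\|P_\Lambda(x)-p\|\le\|x-p\|,\qquad x\in\mathbb{R}^n,\ p\in\Lambda. \tag{3}$$

---

**Algorithm 1: TSSP [8]**

**Input:** $x_0\in\Lambda$, $\kappa\in(0,1]$, $\sigma,\varrho\in(0,1)$, $r,t>0$, $c\ge1$ and $\{\alpha_k\}\subset(0,1)$. Start with $k=0$.

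**Step 1:** If $F(x_k)=0$, stop. Otherwise put $w_k=x_k-\alpha_k\lambda_k^IF(x_k)$, where $\lambda_0^I=1$ and, for $k\ge1$,

$$\lambda_k^I=\frac{\|s_k^I\|^2}{\langle y_k^I,s_k^I\rangle},\qquad s_k^I=x_k-x_{k-1},\qquad y_k^I=F(x_k)-F(x_{k-1})+rs_k^I.$$

**Step 2:** Put

$$\lambda_k=\frac{\langle y_k,s_k\rangle}{\|y_k\|^2},\qquad s_k=w_k-x_k,\qquad y_k=F(w_k)-F(x_k)+ts_k.$$

**Step 3:** For $\beta=\kappa,\kappa\varrho,\kappa\varrho^2,\dots$, form the trial point $z=x_k-\beta\lambda_kF(x_k)$, skipping it if it is a zero of $F$ outside $\Lambda$. Let $\beta_k$ and $z_k$ be the first stepsize and trial point for which

$$\langle F(z),x_k-z\rangle\ge\sigma\|F(z)\|^{1/c}\|x_k-z\|^2. \tag{4}$$

**Step 4:** If $F(z_k)=0$, stop. Otherwise put

$$u_k=\frac{F(z_k)}{\|F(z_k)\|},\qquad h_k=\langle u_k,x_k-z_k\rangle,\qquad x_{k+1}=P_\Lambda(x_k-h_ku_k),$$

increase $k$ by one and return to Step 1.

---

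**Remark 1.** *We record how this statement relates to Reference [8].*

(i) *Our $\lambda_k$ is $\lambda_k^{II}$ there, and (4) is the line search condition there multiplied by $\beta$. As in the analysis there, the number of trials is not capped.*

(ii) *The printed formula for $\lambda_k^I$ involves $x_{k+1}-x_k$, which is not yet available, so we use the preceding difference. This reading is immaterial, since the estimates below use only $w_k\ne x_k$.*

(iii) *Without the skipping rule, a zero of $F$ outside $\Lambda$ passes (4) and makes the published update contain $0/0$. This can occur. Take $F(v)=(\min\{v_1,1\},0)$, $\Lambda=\{v\in\mathbb{R}^2:v_1=v_2\}$, $x_0=(2,2)$, $\alpha_0=t=1/2$ and $\kappa=1$. Then the first trial point is $(0,2)$. The skipping rule changes no run on which the published method is defined, so our results cover all such runs.*

From now on, we write

$$a=1+\frac{L}{t},\qquad \varphi(m)=\frac{\sigma\kappa^2\varrho^2}{a^6}\cdot\frac{m^{1-1/c}}{(\sigma+at\,m^{-1/c})^2}\quad(m>0).$$

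The function $\varphi$ is positive and increasing, because the numerator is nondecreasing for $c\ge1$ and the denominator is decreasing.

The first lemma is the usual type of bound for a regularized spectral parameter.

**Lemma 1.** *Under Assumption 1, if $w_k\ne x_k$, then $\dfrac{1}{a^2t}\le\lambda_k\le\dfrac1t$.*

**Proof of Lemma 1.** Monotonicity gives $t\|s_k\|^2\le\langle y_k,s_k\rangle\le\|y_k\|\|s_k\|$. Together with Lipschitz continuity, this yields $0<t\|s_k\|\le\|y_k\|\le at\|s_k\|$. Hence

$$\frac1{a^2t}\le\frac{t\|s_k\|^2}{\|y_k\|^2}\le\lambda_k\le\frac{\|s_k\|}{\|y_k\|}\le\frac1t.\qquad\square$$

The next lemma bounds $h_k$, which is the distance from $x_k$ to the hyperplane through $z_k$ with normal $F(z_k)$.

**Lemma 2.** *Under Assumption 1, if $F(x_k)\ne0$ and $w_k\ne x_k$, then Step 3 ends after finitely many trials, and either $z_k$ solves (1) or*

$$h_k\ge\varphi\big(a\|F(x_k)\|\big). \tag{5}$$

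**Proof of Lemma 2.** Put $m=a\|F(x_k)\|$ and $b=t/(at+\sigma m^{1/c})\in(0,1)$. Every trial point satisfies $x_k-z=\beta\lambda_kF(x_k)$, with $\beta\le1$ and $\lambda_k\le1/t$. Since $\|F(z)-F(x_k)\|\le L\|x_k-z\|$, we obtain

$$\|F(z)\|\le m\qquad\text{and}\qquad\langle F(z),x_k-z\rangle\ge\Big(\frac t\beta-L\Big)\|x_k-z\|^2. \tag{6}$$

If $\beta\le b$, then $t/\beta-L\ge t+\sigma m^{1/c}>\sigma\|F(z)\|^{1/c}$. So (4) holds strictly, which also forces $F(z)\ne0$, and the trial is acceptable. Some power $\varrho^i$ with $i\ge0$ lies in $(\varrho b,b]$. Therefore Step 3 ends, with $\beta_k\ge\kappa\varrho^i>\kappa\varrho b$.

If $F(z_k)=0$, then $z_k\in\Lambda$ by Step 3, so $z_k$ solves (1). Otherwise, divide (4) by $\|F(z_k)\|$. Using $\|F(z_k)\|\le m$, $c\ge1$ and Lemma 1, we get

$$h_k\ge\sigma m^{1/c-1}\big(\beta_k\lambda_k\|F(x_k)\|\big)^2\ge\sigma m^{1/c-1}\left(\frac{\kappa\varrho\,m}{a^3(at+\sigma m^{1/c})}\right)^2=\varphi(m).\qquad\square$$

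**Theorem 1.** *Under Assumption 1, Algorithm 1 is well defined and each completed iteration satisfies (2). Either the algorithm stops at a solution of (1), or $\{x_k\}$ converges to a point $x^*\in\Lambda$ with $F(x^*)=0$.*

**Proof of Theorem 1.** Let $p$ solve (1), and consider an iteration with $w_k\ne x_k$ at which the algorithm does not stop. Monotonicity and $F(p)=0$ give $\langle u_k,z_k-p\rangle\ge0$, so $\langle u_k,x_k-p\rangle\ge h_k>0$. By (3),

$$\|x_{k+1}-p\|^2\le\|x_k-p\|^2-2h_k\langle u_k,x_k-p\rangle+h_k^2\le\|x_k-p\|^2-h_k^2. \tag{7}$$

With (5), this proves (2).

In particular $x_{k+1}\ne x_k$, so $\langle y_{k+1}^I,s_{k+1}^I\rangle\ge r\|s_{k+1}^I\|^2>0$ and $\lambda_{k+1}^I>0$. Since also $\lambda_0^I=1$, induction shows that every step is defined and that $w_k\ne x_k$ whenever $F(x_k)\neq0$. Both stopping tests return a solution.

Suppose that the algorithm never stops. Summing (2) gives

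$$\sum_{k=0}^\infty\varphi\big(a\|F(x_k)\|\big)^2\le\|x_0-p\|^2.$$

Since $\varphi$ is positive and increasing, $F(x_k)\to0$. By (2), the sequence $\{x_k\}\subset\Lambda$ is bounded, so it has a cluster point $x^*\in\Lambda$, and $F(x^*)=0$ by continuity. Now take $p=x^*$ in (2). The sequence $\{\|x_k-x^*\|\}$ is nonincreasing and has a subsequence tending to zero. Hence $x_k\to x^*$. $\square$

**Remark 2.** *Theorem 1 contains Theorem 1 of Reference [8] in full. The published proof relies on a lemma that assumes $t>L$, although the theorem does not state this restriction. The proof above covers every $t>0$.*

## 3. Comparison with Existing Proofs

We first identify the borrowed ingredients. Inequality (7) and the closing cluster point argument come from Solodov and Svaiter [4]. Bounds like those of Lemma 1 are customary for spectral projection methods [5,7,8]. Finding an interval of acceptable stepsizes from a Lipschitz constant goes back to Armijo [17]. Lipschitz estimates of $\|F(z_k)\|$ also appear in local rate analyses, for example in Reference [11]. Our contribution is the one-iteration estimate (5) for the line search (4), and its use in place of the stages listed in Table 1.

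**Table 1.** Stages of the proof in Reference [8] and their replacements.

| Stage in Reference [8] | Present proof |
|---|---|
| Two-sided bounds for both spectral parameters and both directions | Bounds for $\lambda_k$ only |
| Separate limit argument for termination of the line search | Contained in Lemma 2 |
| Bounds over the whole run for $w_k$, $z_k$, the directions and the values of $F$ | Not needed |
| Proof that $\Vert x_k-z_k\Vert\to0$ | Not needed |
| Contradiction at the last rejected trial point, giving $\liminf\Vert F(x_k)\Vert=0$ | Summing (2) gives $F(x_k)\to0$ |

The shorter proofs in the literature follow one of two routes.

(i) *The compactness route* [11, Lemma 4.2 and Theorem 4.1], [12, Lemma 9 and Theorem 1]. One proves that the iterates and directions are bounded and that the steps vanish. Assuming that the residuals stay away from zero, one then extracts convergent subsequences and passes to the limit in the rejected line search inequality.

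(ii) *The stepsize route* [12, Lemmas 7 and 9 and Theorem 2]. One bounds the stepsize from below and combines this with the vanishing of the steps. In that work, the factor $\|F(z)\|$ is clipped to a fixed interval. The factor in (4) is not clipped. To transfer the argument, one first shows that the iterates exist, then that they are bounded, then that $F$ is bounded at the trial points, and only then returns to the line search.

The present proof is closest to route (ii), but it analyzes the line search once and needs no information about other iterations to do so. No uniform lower bound on the stepsizes is established or used. Boundedness of $\{x_k\}$ is invoked only to select the limit, after $F(x_k)\to0$ is known.

Route (i) has a different merit: once suitable bounds on the directions are available, it needs only continuity of $F$. Lemma 2 uses Lipschitz continuity, which is already a hypothesis of the theorem in Reference [8].

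## 4. Application to Iteration Complexity

Because (2) is explicit, it also counts iterations.

**Corollary 1.** *Let Assumption 1 hold, let $p$ solve (1) and let $\varepsilon>0$. The number $N_\varepsilon$ of completed iterations of Algorithm 1 with $\|F(x_k)\|\ge\varepsilon$ satisfies*

$$N_\varepsilon\le\frac{\|x_0-p\|^2}{\varphi(a\varepsilon)^2}=\frac{a^{12}\big(at+\sigma(a\varepsilon)^{1/c}\big)^4}{\sigma^2\kappa^4\varrho^4\,(a\varepsilon)^{2+2/c}}\,\|x_0-p\|^2.$$

*In particular, $N_\varepsilon=O(\varepsilon^{-2-2/c})$ as $\varepsilon\to0$.*

**Proof of Corollary 1.** By (2), each such iteration lowers $\|x_k-p\|^2$ by at least $\varphi(a\varepsilon)^2$, and no iteration raises it. $\square$

The role of $c$ was examined numerically in Reference [8]. The exponent in Corollary 1 equals $4$ for $c=1$ and tends to $2$ as $c\to\infty$. The limiting value agrees with the bound in Reference [15] for a line search without the factor $\|F(z)\|^{1/c}$. Corollary 1 is an upper bound, and we do not claim that it is attained.

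## 5. Conclusions

For a monotone Lipschitz continuous mapping with a zero in a closed convex feasible set, the convergence of TSSP follows from one estimate for a single iteration, together with the classical projection inequality. The proof covers all admissible parameters, requires neither $t>L$ nor $\alpha_k\to0$, and gives an explicit iteration bound. Whether the exponent $2+2/c$ in that bound is sharp is left for future work.
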